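# Greedy Kernel Change-Point Detection Is Limited to the Estimation Rate for Smooth Density Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small a change the greedy algorithm gkCPD of Truong, Oudre and Vayatis can locate when its kernel is chosen as well as possible. The $T$ samples are independent, segments have length proportional to $T$, and changes of density on the $d$-dimensional torus have Sobolev smoothness $s>d/2$. For two symmetrically placed changes, we find the critical $L^2$ size with its exact constant. Its order is the density estimation rate $T^{-s/(2s+d)}$, which exceeds the minimax threshold $T^{-2s/(4s+d)}$ by a power of $T$. The lower bound covers every kernel, bounded or not, that is fixed or learned from the unordered sample. The loss appears at the second iteration and comes from the diagonal of the Gram matrix. With this diagonal set to zero, a tuned kernel, and the ends of the signal excluded from the search, the greedy algorithm reaches the minimax threshold at no extra cost.**

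***Index Terms*—Change-point detection, greedy algorithms, kernel methods, lower bounds.**

## I. Introduction

Kernel methods turn changes in the distribution of a signal into changes of mean in a Hilbert space. Exact kernel segmentation relies on dynamic programming [2], [3]. A faster alternative, gkCPD, was proposed in [1]. It finds one change, projects it out, and repeats.

Theorem 1 of [1] shows that the estimates approach true change-points when the kernel and the jumps are fixed. It leaves open how small the changes may be. This depends on the kernel, so a poor result for one kernel says little about the algorithm. We therefore optimize over kernels.

### A. Problem Formulation

*1) Statistical Model:* The samples $x_1,\dots,x_T$ are independent and lie on the torus $[0,1)^d$. There are $K\ge1$ change-points, at times $\tau_1T<\dots<\tau_KT$. The successive densities $p_0,\dots,p_K$ are bounded by 2.

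Let $(\varphi_j)_{j\in\mathbb Z^d\setminus\{0\}}$ be the real trigonometric system, in which the pair $\pm j$ indexes $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$. Each difference $f=p_k-p_{k-1}=\sum_jf_j\varphi_j$ satisfies

$$\sum_j f_j^2\ge\delta^2,\qquad \sum_j|j|^{2s}f_j^2\le L^2. \tag{1}$$

We consider two classes of such signals.

- In $\mathcal P_\gamma(\delta)$, every segment has length at least $\gamma T$, where $0<\gamma<1/3$.
- In $\mathcal S_\tau(\delta)$, there are two changes, at $\tau T$ and $(1-\tau)T$. Here $\tau\in(0,1/2)$ is rational and $\tau T$ is an integer.

The parameters $d$, $s>d/2$, $L$, $\gamma$ and $\tau$ are fixed, while $\delta=\delta_T\to0$.

*2) Consistency:* A method is given $K$. It is *consistent* on a class if the Hausdorff distance between the estimated and true change-points, divided by $T$, tends to zero in probability, uniformly over the class.

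### B. Related Work

Garreau and Arlot [3] prove consistency of exact kernel segmentation by comparing the jumps with a bound on the kernel or on the total noise variance. Recent non-parametric methods are surveyed in [4]. The closest earlier analysis is that of Bleakley and Vert [5], who let the dimension grow and study the first change-point selected by the group fused Lasso. They show that the standard CUSUM weights, which gkCPD also uses, cancel the positional bias caused by noise. Our starting point is that this cancellation fails after a projection.

The testing rate $T^{-2s/(4s+d)}$ goes back to Ingster [6], and tuned kernel tests attain it [7], [8]. Local tests can be aggregated into multiple change-point procedures [9]. Deleting diagonal terms is a standard device in two-sample testing [10], [11] and in high-dimensional change-point analysis [12]. Exact constants over ellipsoids originate with Pinsker [13], and the eigenvalues of our optimal kernel are Ermakov's testing weights [14]. To our knowledge, no lower bound for gkCPD that is uniform over kernels was known.

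### C. Contributions

The main result is the exact consistency threshold of gkCPD on $\mathcal S_\tau$, optimized over all kernels that do not use the time order of the samples. It determines the threshold on $\mathcal P_\gamma$ within a factor 3.2. We also show that a diagonal-free version of the algorithm attains the smaller minimax rate (Section III). Both upper bounds follow from a result on kernels with constant diagonal, valid on any sample space (Section IV). Proofs are in the appendices.

## II. The Greedy Approach and Its Diagonal

### A. The Algorithm

Let $a<t\le b$, where $a$ and $b$ are consecutive among $0$, $T$ and the current estimates. Put

$$c_i=\mathbb 1(a<i\le t)-\frac{t-a}{b-a}\,\mathbb 1(a<i\le b).$$

By equations (11) and (13) of [1], the next estimate maximizes the score

$$\widehat F_S(t/T)=\frac1{t(T-t)}\sum_{i,i'}c_ic_{i'}\,k(x_i,x_{i'}), \tag{2}$$

where $S$ is the set of current estimates divided by $T$. Ties go to the smallest $t$. The algorithm stops after $K$ iterations.

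### B. Heuristics

Let $y_t=\Phi(x_t)$ be the mapped signal, $u_t=\mathbb Ey_t$, and $\mu_k$ the jump of $u$ at the $k$-th change. Write $w(z)^2=z(1-z)$. If $z\le z'$ lie between consecutive points $a,b$ of $S\cup\{0,1\}$, set

$$G_S(z,z')=G_S(z',z)=\frac{(z-a)(b-z')}{b-a}.$$

Set $G_S=0$ for all other pairs. Define

$$R_S(z)=-\sum_k\mu_kG_S(z,\tau_k),\qquad F_S(z)=\frac{\|R_S(z)\|^2+v\,G_S(z,z)}{w(z)^2}. \tag{3}$$

Direct computation gives $\sum_ic_iu_i=TR_S(t/T)$ and $\sum_ic_i^2=TG_S(t/T,t/T)$. If $k(x,x)=\Lambda$ for all $x$, one therefore expects $\widehat F_S\approx F_S$ with $v=\Lambda/T$.

At the first iteration $G_S(z,z)=w(z)^2$, so the diagonal adds the same amount to every score. At later iterations, it adds nearly $v$ at the ends of the signal and less elsewhere. A true change must make up this difference, which can be far larger than the random fluctuation of the scores.

### C. The Hollow Variant

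We write gkCPD° for the algorithm that omits the terms $i=i'$ from (2) and searches over $\eta\le t/T\le1-\eta$, where $1/T\le\eta\le\gamma$. The choice $\eta=1/T$ excludes no candidate. This variant has the same complexity as gkCPD and corresponds to $v=0$ in (3).

## III. Theoretical Analysis

*1) Technical Assumptions:* The lower bound needs only one condition on the kernel.

**Assumption 1.** The kernel is positive semidefinite and is a measurable function of the multiset $\{x_1,\dots,x_T\}$. It may also depend on $T$ and on all parameters of the class.

This covers fixed kernels, the median heuristic used in [1], empirical whitening, and features learned from the pooled sample. No moment condition is imposed. Some restriction on the use of time order is needed, since a kernel could otherwise encode the output of another segmentation method.

*2) Main Results:* Let $V_d$ be the volume of the unit ball of $\mathbb R^d$. Define

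$$\delta_T^\star(c)=\Big(\frac{cV_d}{T}\Big)^{\frac s{2s+d}}\Big(\frac{(d+2s)L^2}{d}\Big)^{\frac d{4s+2d}},\qquad c_\tau=\frac{\tau(1-\tau)}{(1-2\tau)^2}.$$

The upper bounds use the kernel

$$k_\delta(x,x')=\sum_{j\ne0}\Big(1-\frac{|j|^{2s}}{J^{2s}}\Big)_+\varphi_j(x)\varphi_j(x'),\qquad J^{2s}=\frac{(d+2s)L^2}{d\,\delta^2}. \tag{4}$$

**Theorem 1.** Fix $\epsilon\in(0,1)$.

(a) If $\delta\ge(1+\epsilon)\delta^\star_T(c_\tau)$, then gkCPD with the kernel $k_\delta$ is consistent on $\mathcal S_\tau(\delta)$.

(b) If $\delta\le(1-\epsilon)\delta^\star_T(c_\tau)$, there are constants $h,p>0$ and an integer $m$ with the following property. For every large multiple $T$ of $m$ and every kernel satisfying Assumption 1, there is a signal in $\mathcal S_\tau(\delta)$ for which, with probability at least $p$, one of the first two estimates of gkCPD is farther than $hT$ from both change-points. This remains true if the search is restricted to $[\eta T,(1-\eta)T]$ with $\eta\le1/m$.

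Part (b) rules out even the one-sided guarantee of [1], which only asks that each estimate be close to some true change.

**Corollary 1.** On $\mathcal P_\gamma(\delta)$, gkCPD is consistent with the kernel $k_\delta$ if $\delta\ge(1+\epsilon)\delta_T^\star\big(\frac{9}{4\gamma^2}\big)$. It is consistent with no kernel satisfying Assumption 1 if $\delta\le(1-\epsilon)\delta_T^\star\big(\frac{1-\gamma^2}{4\gamma^2}\big)$.

The ratio of the two values of $\delta_T^\star$ is less than $3.2$ for all parameters. The next result shows that the problem itself is much easier than this.

**Theorem 2.**

(a) If $T\delta^{2+d/(2s)}/\log(2/\eta)\to\infty$, then gkCPD° with the kernel $k_\delta$ is consistent on $\mathcal P_\gamma(\delta)$. For fixed $\eta$, the condition is $\delta\,T^{2s/(4s+d)}\to\infty$.

(b) If $\delta\,T^{2s/(4s+d)}\not\to\infty$, no method is consistent on $\mathcal P_\gamma(\delta)$.

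Thus, for fixed $\eta$, gkCPD° is consistent whenever any method is. Part (b) follows Ingster's argument and is included for comparison. For $s=d=1$, the original algorithm needs changes of order $T^{-1/3}$ with its best kernel, whereas the threshold of the hollow variant is $T^{-2/5}$.

## IV. Special Case of Kernels with Constant Diagonal

In this section the sample space is arbitrary. The samples are independent, their law is constant on each segment, and all segments have length at least $\gamma T$. Both the signal and the kernel may vary with $T$.

**Assumption 2.** The kernel is deterministic, its Hilbert space is separable, and $k(x,x)=\Lambda$ for all $x$.

Gaussian and Laplace kernels satisfy this assumption, as does (4). Put

$$\kappa=\min_k\|\mu_k\|,\qquad H^2=\max_t\mathbb E\,k(x_t,x_t')^2,$$

where $x'_t$ is an independent copy of $x_t$. Thus $H$ measures the size of an off-diagonal Gram entry.

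**Theorem 3.** Let Assumption 2 hold and fix $\epsilon\in(0,1)$.

(a) If $H\log T=o(T\kappa^2)$ and $T\kappa^2\ge(1+\epsilon)c\Lambda$ with $c=9/(4\gamma^2)$, then gkCPD is consistent. For two changes at $\tau T$ and $(1-\tau)T$, the constant $c=c_\tau$ suffices.

(b) For two changes at these positions, suppose that $H\log T=o(\Lambda)$ and $T\max_k\|\mu_k\|^2\le(1-\epsilon)c_\tau\Lambda$. Then, for some $h>0$ and with probability tending to one, one of the first two estimates of gkCPD is farther than $hT$ from both changes.

(c) If $H\log(2/\eta)=o(T\kappa^2)$, then gkCPD° is consistent.

For three equal segments and jumps of equal norm, the transition is at $T\kappa^2=2\Lambda$, provided that $H\log T=o(\Lambda)$.

## V. Discussion

### A. One Change Versus Two

Under Assumption 2 and on the same search range, gkCPD and gkCPD° make the same first choice. A single change is therefore located by gkCPD at the testing rate, up to a logarithm if the ends are not excluded. The polynomial loss arises only after a projection. In the exact least squares criterion with $K$ changes, a constant diagonal contributes $\Lambda(T-K-1)$ to every segmentation, so it has no effect on the minimizer.

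### B. Limitations

The exact constant is established only for two symmetric changes. For arbitrary kernels, the failure probability is shown to be bounded away from zero. It is shown to tend to one only in the setting of Theorem 3(b). The kernel (4) requires knowledge of $s$, $L$ and $\delta$. Our lower bounds use $s>d/2$.

## VI. Conclusion

For density changes of smoothness $s>d/2$, no kernel that ignores the time order brings the worst-case threshold of gkCPD below the estimation rate. With two symmetric changes, the kernel (4) attains the best possible constant. Removing the diagonal of the Gram matrix and trimming the search lowers the threshold to the minimax rate.

## Appendix A: Proof of Theorem 3

Constants $C$ and $c_0>0$ depend only on $\gamma$, $\tau$ and $\epsilon$. In the symmetric case we take $\gamma<\min(\tau,1-2\tau)$. We set $v=\Lambda/T$ and $\eta=1/T$ for gkCPD, and $v=0$ for gkCPD°. A set $S$ is *separated* if the gaps of $S\cup\{0,1\}$ are at least $\gamma/2$.

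**Lemma 1.** There is a random $\zeta\ge0$ with $\mathbb E\zeta^2\le CH\log(2/\eta)/T$ such that

$$|\widehat F_S(z)-F_S(z)|\le\zeta\,\|R_S(z)\|/w(z)+\zeta^2$$

for all separated $S$ and all $z\in[\eta,1-\eta]$, both on the grid $T^{-1}\mathbb Z$.

*Proof.* Let $\varepsilon_i=y_i-u_i$. Its covariance is dominated by $\mathbb E\,y_i\otimes y_i$, whose Hilbert–Schmidt norm is at most $H$. Hence $\mathbb E\langle\varepsilon_i,\varepsilon_{i'}\rangle^2\le H^2$ for $i\ne i'$, and $\mathbb E\langle e,\varepsilon_i\rangle^2\le H$ for unit vectors $e$. Also $\|u_i\|^2\le H$.

The diagonal terms of (2) give exactly the term in $v$ of (3). The off-diagonal sum, minus $\|\sum c_iu_i\|^2$, equals

$$2\Big\langle\sum_i c_iu_i,\sum_i c_iP\varepsilon_i\Big\rangle-\sum_ic_i^2Z_i+\sum_{i\ne i'}c_ic_{i'}\langle\varepsilon_i,\varepsilon_{i'}\rangle. \tag{5}$$

Here $P$ projects onto the span of the jumps, and $Z_i=\|u_i\|^2+2\langle u_i,\varepsilon_i\rangle$ satisfies $\mathbb E|Z_i|\le3H$.

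Let $A_n=\max_{l\le n}\|\sum_{i\le l}P\varepsilon_i\|$. Doob's inequality gives $\mathbb EA_n^2\le4KHn$.

For $n\le n'$, let $W_{n,n'}$ be the maximum of $|\sum_{i\in I,\,i'\in I',\,i\ne i'}\langle\varepsilon_i,\varepsilon_{i'}\rangle|$ over intervals $I\subset[1,n]$ and $I'\subset[1,n']$. We claim that

$$\mathbb EW_{n,n'}\le CH\sqrt{nn'}. \tag{6}$$

For two disjoint ranges of lengths $n_1,n_2$, the maximum over their initial subintervals has $L^2$ norm at most $4H\sqrt{n_1n_2}$, by Doob's inequality in each index. This handles the terms with $i'>n$.

For the other terms, pad with zeros so that $n$ is a power of two. By inclusion–exclusion and symmetry, it suffices to bound sums over $\{i<i',\ i\le l,\ i'\le l'\}$ with $l\le l'$. Classify each pair by the smallest dyadic interval containing it. At depth $q$, the intervals inside $[1,l]$ contribute a partial sum of independent centered variables. At most one other interval contributes, through initial subintervals of its two halves. Both maxima have $L^2$ norm at most $CHn2^{-q/2}$. Summing over $q$ proves (6).

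Now let $t\le T/2$, and let $n$ be the power of two with $t\le n<2t$. Separation gives $(t-a)/(b-a)\le Cn/T$. Therefore $\|\sum c_iP\varepsilon_i\|^2$ and the absolute values of the last two terms of (5) are at most $CY_n$, where

$$Y_n=A_n^2+\sum_{i\le n}|Z_i|+W_{n,n}+\frac nTW_{n,T}+\frac{n^2}{T^2}\Big(A_T^2+\sum_{i\le T}|Z_i|+W_{T,T}\Big).$$

We have $\mathbb EY_n\le CHn$ and $t(T-t)\ge nT/4$. Take $\zeta^2=C\sum_nY_n/(nT)$, summed over the $O(\log(2/\eta))$ relevant powers of two, plus the same quantity for the time-reversed signal. ∎

**Lemma 2.** Let $S$ be a proper subset of $\{\tau_1,\dots,\tau_K\}$, let $S^c$ be its complement, and put $M=\max_{S^c}F_S$. If $M>v$, then

$$M-F_S(z)\ge\tfrac\gamma2(M-v)\operatorname{dist}(z,S^c)\qquad(0<z<1).$$

*Proof.* Let $\psi(z)=Mw(z)^2-\|R_S(z)\|^2-vG_S(z,z)$, so that $M-F_S=\psi/w^2$. With $\tau_0=0$ and $\tau_{K+1}=1$, we have $\psi(\tau_k)\ge0$ for all $k$.

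On $[\tau_k,\tau_{k+1}]$ the function $R_S$ is affine, so $\psi''\le-2(M-v)$. Thus $\psi$ is concave there, and

$$\psi(z)\ge(M-v)(z-\tau_k)(\tau_{k+1}-z).$$

This gives the claim when the endpoint nearest to $z$ is in $S^c\cup\{0,1\}$. If that endpoint is $\tau'\in S$, concavity gives $\psi(z)\ge\psi(\tau')/2\ge M\gamma/4$, which also suffices. ∎

*The margin.* Let $\bar\kappa$ be the largest jump norm in $S^c$. Under (a) or (c), we show that

$$M-v\ge c_0\bar\kappa^2. \tag{7}$$

The maximum $\rho$ of $\|R_S\|$ is attained in $S^c$, so $M\ge4\rho^2$. At $\tau_k\in S^c$ the slope of $R_S$ changes by $\mu_k$, and therefore $\|\mu_k\|\le4\rho/\gamma$. For the leftmost such point, $R_S(\tau_{k-1})=0$, which improves the bound to $3\rho/\gamma$. Thus

$$\rho\ge\max(\gamma\bar\kappa/4,\ \gamma\kappa/3).$$

This proves (7) when $v=0$ or $4\gamma^2\kappa^2/9\ge(1+\epsilon)v$.

In the symmetric case, $S=\emptyset$ gives $M-v\ge4\rho^2$. If $S$ contains one change and $\tau_k$ is the other, then (3) gives

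$$F_S(\tau_k)-v=r^2\big(\|\mu_k\|^2/c_\tau-v\big),\qquad r=\frac{\tau}{1-\tau}. \tag{8}$$

So (7) holds here too.

*Moving the estimates.* If the ordered points of two separated sets $S,S'$ differ by at most $e$, then

$$|G_S(z,z')-G_{S'}(z,z')|\le Ce\,w(z)^2. \tag{9}$$

To see this, move the points linearly. The function $G$ varies continuously, since it vanishes when a point crosses $z$ or $z'$. Its derivative in the right endpoint $b$ lies between $0$ and $(z-a)/(b-a)\le2z/\gamma$. This endpoint moves only if $b<1$, in which case $1-z\ge\gamma/2$. The left endpoint is symmetric.

*Proof of (a) and (c).* By Lemma 1, $\zeta/\kappa\to0$ in probability. We work on the event that this ratio is below a small constant.

Suppose inductively that the current set $\widehat S$ is matched with a proper subset $S$ of the true fractions, and that the error $e_k$ at each $\tau_k\in S$ satisfies

$$e_k\max(\|\mu_k\|,\bar\kappa)\le C\zeta.$$

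Then $\widehat S$ is separated. For $\tau_k\in S$, moving only its own estimate in (9) gives $G_{\widehat S}(z,\tau_k)\le Ce_kw(z)^2$. For $\tau_k\in S^c$, apply (9) to $S$ and $\widehat S$. Together these yield $\|R_{\widehat S}-R_S\|\le C\zeta w^2$.

We also have $\|R_S\|\le K\bar\kappa w^2$ and $v\le C\bar\kappa^2$. Lemma 1 and (9) now give

$$|\widehat F_{\widehat S}-F_S|\le C\bar\kappa\zeta$$

on the search range. By Lemma 2 and (7), the next estimated fraction is within $C\zeta/\bar\kappa$ of a point of $S^c$. Since $\bar\kappa$ never increases, the induction continues, with a larger constant. There are at most $1/\gamma$ steps, so all final errors are at most $C\zeta/\kappa$. ∎

*Proof of (b).* Here $\zeta^2=o_P(v)$ and $\|\mu_k\|^2\le Cv$. Suppose that the first estimated fraction is within $h$ of a change, and let $S$ consist of that change. By Lemma 1 and (9), the second-iteration scores are uniformly $F_S+O(hv)+o_P(v)$.

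Within distance $h$ of either change, (3) and (8) give $F_S\le(1-\epsilon r^2+Ch)v$. On the other hand, $F_S(1/T)\ge(1-o(1))v$. For small $h$, the second estimate therefore lies in neither neighborhood, except on an event of vanishing probability. ∎

## Appendix B: Upper Bounds for Sobolev Classes

For the kernel (4), condition (1) gives

$$\kappa^2\ge\delta^2-L^2J^{-2s}=\frac{2s}{d+2s}\,\delta^2.$$

Comparing lattice sums with integrals gives $\Lambda\sim\frac{2s}{d+2s}V_dJ^d$. Hence, for any $c>0$,

$$\frac{T\kappa^2}{\Lambda}\ge(1-o(1))\frac{T\delta^2}{V_dJ^d}=(1-o(1))\,c\,\Big(\frac{\delta}{\delta_T^\star(c)}\Big)^{2+d/s}. \tag{10}$$

The densities are bounded by 2, so $H^2\le4\iint k_\delta^2=O(J^d)$. Thus $T\kappa^2/H$ is at least a constant times $T\delta^{2+d/(2s)}$, and Theorem 2(a) follows from Theorem 3(c).

When $\delta\ge\delta_T^\star(c)$, this last quantity grows as a power of $T$. Theorem 1(a) and the first half of Corollary 1 then follow from (10) and Theorem 3(a). These arguments apply along every sequence of signals in the class, which gives uniformity. ∎

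## Appendix C: Proof of Theorem 1(b)

We generate the signal by slightly biased shuffles of a uniform sample. The multiset of samples, and hence the kernel, is then fixed before the change is chosen.

*Step 1: The signals.* The classes are nested, so we may take $\delta=(1-\epsilon)\delta_T^\star(c_\tau)$. Fix a small $\epsilon'>0$, and let $N$ be the number of frequencies with $0<|j|\le(1-\epsilon')J$. Summing over these frequencies, with independent uniform signs $\xi_j$, put

$$f=\theta\sum_j\xi_j\varphi_j,\qquad\theta^2=\delta^2/N. \tag{11}$$

Then $\sum_j|j|^{2s}f_j^2\to(1-\epsilon')^{2s}L^2$, so (1) holds for large $T$. By the identity in (10), $T\theta^2$ has a limit $c_1<c_\tau$ if $\epsilon'$ is small enough. Since $s>d/2$,

$$T\delta^4\asymp N^2/T\asymp N\delta^2\to0,\qquad\|f\|_\infty^2\le2N\delta^2\to0. \tag{12}$$

Fix $c_2\in(c_1,c_\tau)$ and put $\beta=r^2(1-c_2/c_\tau)/4$, with $r$ as in (8). Choose an integer $m>2/\tau$ such that $m\tau$ is an integer and $c_1m^2/(m-1)^2<c_2$. Step 5 imposes one more lower bound on $m$, depending only on $\tau$ and $\beta$.

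Let $T=mn$, and divide time into $m$ *blocks* of length $n$. Give block $i$ the density $1+\alpha_if$, where $\alpha_i=1-2\tau$ in the outer segments and $\alpha_i=-2\tau$ in the middle segment. Then $\sum_i\alpha_i=0$, and the signal belongs to $\mathcal S_\tau(\delta)$ for every $\xi$.

*Step 2: Biased shuffles.* For $l\le n$, call $\{l,l+n,\dots,l+(m-1)n\}$ a *group*. Each group has joint density $\prod_i(1+\alpha_if(x_i))$. Replace this density by

$$1+\sum_i\alpha_if(x_i). \tag{13}$$

Both densities exceed $1/2$ for large $T$, and their $L^2$ distance is $O(\delta^2)$. The squared Hellinger distance between the two laws of the whole signal is therefore $O(T\delta^4)=o(1)$. So it suffices to work under (13).

This law can be generated as follows. Draw $X_1,\dots,X_T$ independently and uniformly, independently of $\xi$. Within each group, with its points numbered $1,\dots,m$, apply a permutation $\pi$ with probability

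$$\frac1{m!}\Big(1+\sum_i\alpha_if(X_{\pi(i)})\Big).$$

These probabilities sum to one because $\sum_i\alpha_i=0$. Given $(X,\xi)$, couple $\pi$ with a uniform permutation $\pi^\circ$ so that they differ with probability at most $m\|f\|_\infty$. Do this independently across groups.

Let $\Psi$ be the $T\times N$ matrix $(\varphi_j(X_t))$. By (12),

$$\mathbb E\|\Psi^\top\Psi/T-I\|_F^2\le2N^2/T\to0.$$

Thus $\|\Psi\|_{\rm op}^2\le(1+o(1))T$ with probability tending to one. This event depends only on the multiset of samples. From now on we condition on such a multiset, which fixes the kernel. All bounds below are uniform in the multiset and the kernel.

If all mapped samples coincide, all scores vanish. The first estimate is then at most $T/m$, and the algorithm fails. Otherwise, translating and rescaling $\Phi$ does not affect the estimates, so we may assume that

$$\sum_t\Phi(X_t)=0,\qquad\sum_t\|\Phi(X_t)\|^2=T-1.$$

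*Step 3: The signal seen by the kernel.* Let $B(z)=T^{-1/2}\sum_{t\le zT}y_t$. Let $B^\circ$ be the same process built with the permutations $\pi^\circ$. Its summands are in uniformly random order, so at grid points

$$\mathbb E\langle B^\circ(z),B^\circ(z')\rangle=\min(z,z')-zz'. \tag{14}$$

Let $\widetilde Y_t$ be $\Phi(X_t)$ minus the mean of its group. Then $\sum_t\|\widetilde Y_t\|^2\le T$. Define

$$V=\frac{m}{(m-1)\sqrt T}\sum_tf(X_t)\widetilde Y_t,\qquad g(z)=\frac1m\sum_{i\le mz}\alpha_i.$$

For a uniform permutation of one group and any scalars $b_i$, the usual covariance formula reads

$$\mathbb E\Big[\sum_i\alpha_if(X_{\pi^\circ(i)})\sum_ib_i\Phi(X_{\pi^\circ(i)})\ \Big|\ X,\xi\Big]=\frac{\sum_i\alpha_ib_i}{m-1}\sum_if(X_i)\widetilde Y_i.$$

Take $b_i=\mathbb 1(i\le mz)$, where $z$ is a multiple of $1/m$, and sum over groups. This gives

$$\mathbb E[B^\circ(z)\mid X,\xi]=0,\qquad\mathbb E[B(z)\mid X,\xi]=g(z)V.$$

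The groups contribute independently to $B(z)-B^\circ(z)$, and a group contributes only if $\pi\ne\pi^\circ$. Hence, at these points $z$,

$$\mathbb E\|B(z)-\widetilde B(z)\|^2\le m^2\|f\|_\infty=o(1),\qquad\widetilde B:=B^\circ+gV. \tag{15}$$

Averaging over the signs bounds $V$, whatever the kernel. For large $T$,

$$\mathbb E[\|V\|^2\mid X]=\frac{m^2\theta^2}{(m-1)^2T}\sum_j\Big\|\sum_t\varphi_j(X_t)\widetilde Y_t\Big\|^2\le\frac{m^2\theta^2}{(m-1)^2}\|\Psi\|_{\rm op}^2\le c_2. \tag{16}$$

Independent centered vectors with norms bounded by $b_l$ have a sum whose fourth moment is at most $3(\sum_lb_l^2)^2$. Applying this to the signs and to the groups gives

$$\mathbb E\|V\|^4\le3c_2^2,\qquad\mathbb E\|B^\circ(1/m)\|^4\le3. \tag{17}$$

*Step 4: A necessary condition for success.* Multiply all scores by $T$. The score at $z$ is then the squared norm of $B(z)$ minus its linear interpolant at $S\cup\{0,1\}$, divided by $w(z)^2$. Put $B_1=B(\tau)$ and $B_2=B(1-\tau)$, and define

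$$U_1=\frac{\|B_1-rB_2\|^2}{w(\tau)^2},\qquad U_2=\frac{\|B_2-rB_1\|^2}{w(\tau)^2},$$

$$A=m\|B(1/m)\|^2-\frac2\tau\|B(1/m)\|\big(\|B_1\|+\|B_2\|\big),\qquad D=A-\frac{U_1+U_2}2.$$

For $h\le1/(2m)$, let $\omega_h$ be the maximum of $\|B(z)-B(z')\|$ over $z'\in\{\tau,1-\tau\}$ and grid points $z$ with $|z-z'|\le h$.

The groups are exchangeable, so each block is in uniformly random order given its contents. For $n$ vectors with sum zero in random order, the partial sums $\Sigma_l$ make $\Sigma_l/(n-l)$ a martingale. Apply Doob's inequality to the centered blocks adjacent to the changes, and bound the block totals by (14)–(16). This gives $\mathbb E\omega_h^2\le C_mh$.

Suppose that each of the first two estimated fractions is within $h$ of a change. The comparisons that follow hold up to errors bounded by

$$\mathcal E_h=C_m(\omega_h+h)\big(1+\omega_h+\max_i\|B(i/m)\|\big)^2.$$

Say the first estimate is near $1-\tau$. Its optimality gives $\|B_2\|^2\ge\|B_1\|^2$. Since

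$$U_2-U_1=(1-r^2)\frac{\|B_2\|^2-\|B_1\|^2}{w(\tau)^2},$$

we get $U_1\le U_2$. The score of the second estimate is $U_1$ if it is near $\tau$, and zero if it is near $1-\tau$. In both cases it is at most $(U_1+U_2)/2$. The same bound holds when the first estimate is near $\tau$.

Let $b\in\{\tau,1-\tau\}$ be the change near the first estimate. At the second iteration, the candidate $z=1/m$ has score at least

$$m\Big\|B(1/m)-\frac{B(b)}{mb}\Big\|^2\ge A.$$

Success therefore implies $D\le\mathcal E_h$, after enlarging $C_m$.

*Step 5: This condition fails with positive probability.* Define $\widetilde U_i$, $\widetilde A$ and $\widetilde D$ by using $\widetilde B$ in place of $B$. Cross terms between $B^\circ$ and $V$ have mean zero, and $g(\tau)=-g(1-\tau)=\tau(1-2\tau)$. So (14) and (16) give

$$\mathbb E\widetilde U_i=1-r^2+r^2\,\mathbb E\|V\|^2/c_\tau\le1-4\beta.$$

They also give $1-1/m\le m\,\mathbb E\|\widetilde B(1/m)\|^2\le1+c_\tau/m$. By Cauchy–Schwarz, $\mathbb E\widetilde A\ge1-C_\tau/\sqrt m$, where $C_\tau$ depends only on $\tau$. We require $C_\tau/\sqrt m\le\beta$, so that $\mathbb E\widetilde D\ge3\beta$.

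Since $\widetilde D\le m\|\widetilde B(1/m)\|^2$, (17) bounds $\mathbb E\widetilde D_+^2$ by a constant $C'_m$. Then

$$3\beta\le\mathbb E\widetilde D\le2\beta+\sqrt{C_m'\,\mathbb P(\widetilde D>2\beta)}.$$

Thus $\mathbb P(\widetilde D>2\beta)\ge p_0:=\beta^2/C'_m$. By (15), $\mathbb P(D>\beta)\ge p_0-o(1)$.

Choose $h$ so small that $\mathbb P(\mathcal E_h>\beta)\le p_0/4$. Remove the conditioning and return to the original law. For large $T$, the failure probability averaged over $\xi$ is at least $p_0/2$, so some $\xi$ attains this value. Only the candidates $1/m$, $\tau$ and $1-\tau$ were used in the comparisons, so the proof covers the restricted search. ∎

For the second half of Corollary 1, take a rational $\tau$ slightly below $(1-\gamma)/2$. Then $\mathcal S_\tau(\delta)\subset\mathcal P_\gamma(\delta)$, and $c_\tau$ is arbitrarily close to $(1-\gamma^2)/(4\gamma^2)$. ∎

## Appendix D: Proof of Theorem 2(b)

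Passing to a subsequence and using the nesting of the classes, take $\delta=A_0T^{-2s/(4s+d)}$ with $A_0$ constant. Let $f$ be as in (11). Again (1) holds and $\|f\|_\infty\to0$.

For $\tau\in(\gamma,(1-\gamma)/2)$, use the density $1+f$ between $\lfloor\tau T\rfloor$ and $T-\lfloor\tau T\rfloor$, and the uniform density elsewhere. Let $n$ be the length of the middle segment, and let $\xi'$ be an independent copy of $\xi$. The likelihood ratio of the mixture over $\xi$ to the uniform law has second moment

$$\mathbb E\Big(1+\theta^2\sum_j\xi_j\xi_j'\Big)^n\le\exp\Big(\frac{T^2\delta^4}{2N}\Big)\le C,$$

with $C$ independent of $\tau$ and $T$. By Cauchy–Schwarz, an event of mixture probability at least $1/2$ has probability at least $1/(4C)$ under the uniform law.

Take more than $4C$ values of $\tau$, and a tolerance small enough that their success events are disjoint. For a consistent method, these events would have total probability greater than one under the uniform law, which is impossible. ∎
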